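# WHICH SCORING SCALES MAKE NASH AVERAGING IGNORE A DUPLICATE? CONGRUENCE IS THE ONLY GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash averaging ignores an exact copy of an agent whenever the outcome matrix has a unique equilibrium. Uniqueness can be guaranteed in advance by restricting the margins: odd integers suffice, and so do integers with a common nonzero remainder. We prove the converse, for arbitrary real margins. Fix a scale, a set of nonzero margins of both signs normalized to contain 1, from which the entries above the diagonal are taken. Every league on the scale has a unique equilibrium if and only if some ring homomorphism to a field sends every margin to 1. On every other scale, one copy can reverse two other agents, and every polytope defined over the field of the margins is projectively equivalent to an equilibrium set. For example, fifteen games per pair guarantee invariance when scored by wins minus losses, but not when scored by log-odds. For margins $\pm1,\pm t$ that fail the test, with $t$ of bounded algebraic degree and height $h$, the smallest league in which a copy changes a rating has $(4+o(1))\log h/\log\log h$ agents.

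## 1 INTRODUCTION

An organizer lets every pair of agents play fifteen decisive games, so that no series ends level, and must decide how to record each series. Wins minus losses is one choice, and the log-odds of winning is another. Nash averaging (Balduzzi et al., 2018) accepts either. It rates each agent against the maximum-entropy equilibrium of the resulting zero-sum game. Anonymous (2027) showed that entering an agent twice can change these ratings, though only when the game has several equilibria. The organizer would like a way of scoring that excludes this whatever the results turn out to be.

The two choices differ. Among four agents, let five series end 10–5 and one end 12–3, so that the log-odds, in units of $\log 2$, are

$$\begin{pmatrix}0&1&1&-1\\-1&0&1&1\\-1&-1&0&2\\1&-1&-2&0\end{pmatrix}.$$

The equilibria form the segment $\frac13(1+2x,\,1-4x,\,3x,\,1-x)$ with $0\le x\le\frac14$. Add a fifth agent that loses 3–12 to agent 3 and 5–10 to the rest. Its rating is $-1-x$, and a copy of agent 3 moves it from about $-1.118$ to about $-1.152$. Scored by wins minus losses, the same series have margins 5 and 9. The equilibrium is then unique and no copy changes a rating.

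The second outcome is no accident. The equilibrium is unique whenever all off-diagonal entries are odd integers (Laffond et al., 1997). More generally, it is unique whenever the entries above the diagonal are integers with the same nonzero remainder modulo some integer (Le Breton, 2005). In the other direction there are individual counterexamples, such as a matrix with margins 1, 2 and 3 in Anonymous (2027). These leave open whether other scales are safe. They also leave open whether a scale could allow several equilibria and still keep copies from reordering agents.

We prove three results.

(1) Congruence is necessary. A draw-free scale with margins of both signs protects Nash averaging from copies exactly when its margins are congruent in the ring they generate. Otherwise one copy can reverse two other agents (Theorem 1). For integer margins this is the exact converse of Le Breton's theorem.

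(2) There is no intermediate case. On a congruent scale every equilibrium set is a point. On any other such scale, every polytope defined over the field of the margins occurs, up to projective equivalence (Theorem 2).

(3) For non-congruent scales $\{\pm1,\pm t\}$ with $t$ of bounded degree, we determine how many agents a failure needs, including the leading constant (Theorem 3).

Section 3 states the results, Section 4 applies them to particular scales, and Section 5 discusses related work. Proofs are in Appendix A.

## 2 PRELIMINARIES

**Equilibria and ratings.** For an antisymmetric $n\times n$ matrix $A$, the equilibrium set is the nonempty polytope $\mathcal P(A)=\{p\in\Delta_n: Ap\preceq0\}$. Nash averaging reports $Ap^\star$, where $p^\star$ maximizes the Shannon entropy $H$ on $\mathcal P(A)$.

If $p$ and $q$ are equilibria, then $q^\top Ap=-p^\top Aq$ and both $q^\top Ap$ and $p^\top Aq$ are at most zero. Hence

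$$(Ap)_i=0\quad\text{whenever } q_i>0. \tag{1}$$

We use two consequences. First, if $\ker A$ contains a strictly positive vector, then $\mathcal P(A)=\ker A\cap\Delta_n$. Second, adding agents that lose strictly against every equilibrium leaves the equilibrium set unchanged. Indeed, the old equilibria remain equilibria, so by (1) no equilibrium plays a new agent.

**Copies.** A copy of agent $k$ has the same results as $k$ and draws with it. The equilibria of the enlarged game are the old ones with $p_k$ split between the two, and the best split adds $p_k\log2$ to the entropy. After the copy, the original agents are therefore rated $Ap^\dagger$, where

$$p^\dagger=\arg\max_{p\in\mathcal P(A)}\,[H(p)+p_k\log2]. \tag{2}$$

This is the tilt formula of Anonymous (2027, Theorem 1). A copy *reverses* two agents if they are strictly ordered one way before it and strictly the other way after it.

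**Scales and leagues.** A *scale* is a set $S$ of nonzero reals that contains a positive and a negative number. Multiplying all margins by a positive constant changes no equilibrium, so we assume $1\in S$. An *$S$-league* is an antisymmetric matrix with $A_{ij}\in S$ for all $i<j$. Thus agents are seeded, and each result is recorded from the side of the earlier seed. If $S=-S$, the seeding plays no role.

The sets we exclude are trivial for uniqueness. If $0$ is allowed, two agents that draw already have several equilibria. If all margins are nonzero and have one sign, the first or last seed beats everyone and is the only equilibrium.

**Congruent scales.** Let $\mathbb Z[S]$ be the ring generated by $S$. We call $S$ *congruent* if some ring homomorphism from $\mathbb Z[S]$ to a field sends every element of $S$ to 1. Equivalently, the numbers $s-1$ with $s\in S$ generate a proper ideal of $\mathbb Z[S]$. For the odd integers, the homomorphism is reduction modulo 2.

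## 3 WHAT A SCALE CAN GUARANTEE

### 3.1 CONGRUENCE IS NECESSARY

**Theorem 1 (Criterion for a scale).** *For every scale $S$ the following are equivalent.*

*(a) $S$ is congruent.*

*(b) Every $S$-league has a unique equilibrium.*

*(c) In no $S$-league does a copy change a Nash average.*

*(d) In no $S$-league does a copy reverse two other agents.*

The step from (a) to (b) is the classical argument carried out in a general ring. The new content is that (d) implies (a).

The criterion also governs jumps. A rating computed from a selected equilibrium is continuous at $A$ exactly when it is constant on $\mathcal P(A)$ (Anonymous, 2027, Appendix D.4). In the league we build to violate (d), the ratings of the two reversed agents vary over $\mathcal P(A)$. So on a non-congruent scale every selection rule is discontinuous at some league, although no two agents draw.

### 3.2 WITHOUT CONGRUENCE, EVERY POLYTOPE OCCURS

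Let $K$ be the field generated by $S$. The equilibrium set of an $S$-league is a polytope with vertices over $K$. On a non-congruent scale this is the only restriction on its projective type.

**Theorem 2 (Universality).** *Let $S$ be a scale that is not congruent. Let $W\subseteq\mathbb R^m$ be a subspace that is spanned by vectors over $K$ and contains a strictly positive vector. Put $Q=W\cap\Delta_m$ and let $\varepsilon>0$. Then some $S$-league $A$ has disjoint groups of agents $G_1,\dots,G_m$ with the following properties.*

*(a) The map $p\mapsto(p(G_1),\dots,p(G_m))/\sum_ip(G_i)$ is a projective bijection from $\mathcal P(A)$ onto $Q$.*

*(b) Every equilibrium puts probability at least $1-\varepsilon$ on the groups.*

*(c) The groups have equal size, and in every equilibrium each divides its probability in the same fixed proportions.*

Every polytope with vertices over $K$ is affinely equivalent to such a $Q$. To see this, map each point to its facet slacks, scaled so that they sum to one.

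Two things make the construction difficult. There are no draws, so every new agent interacts with all the old ones. And when $S\ne-S$, a negative coordinate of a kernel vector cannot be repaired by changing signs. We address both with a block of eight agents whose weights are all positive. Later agents can either cancel this block exactly or use it to add a chosen term. The available terms form a module over a ring containing $\mathbb Z[S]$. When congruence fails, that module contains a multiple of every linear form over $K$.

### 3.3 FINER SCALES ONLY POSTPONE THE FAILURE

Theorems 1 and 2 do not bound the number of agents. For symmetric scales with two margins we can determine it. For an algebraic number $t$, let $f\in\mathbb Z[X]$ be its primitive minimal polynomial. The *height* $h$ is the largest absolute value of a coefficient of $f$. The scale $\{\pm1,\pm t\}$ fails the criterion exactly when $f(1)$ is odd (Corollary 1).

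**Theorem 3 (Size of the smallest failure).** *Fix $\delta\ge1$. Let $t>0$ be algebraic of degree at most $\delta$ and height $h$, with $f(1)$ odd. The smallest $\{\pm1,\pm t\}$-league in which a copy changes some rating has*

$$(4+o(1))\,\frac{\log h}{\log\log h}$$

*agents, as $h\to\infty$ and uniformly in $t$.*

For coprime integer margins $\pm u,\pm v$ of opposite parity, $h=\max(u,v)$.

## 4 WHICH SCALES ARE CONGRUENT

**Corollary 1 (Testing a scale).** *(a) A set of nonzero integers of both signs with greatest common divisor 1 is congruent, after rescaling, exactly when its differences share a prime factor. If the set is symmetric, this means that all its elements are odd.*

*(b) For $t<0$, the scale $\{1,t\}$ is congruent exactly when $t$ is transcendental or $f(1)\ne\pm1$.*

*(c) For $t>0$, the scale $\{\pm1,\pm t\}$ is congruent exactly when $t$ is transcendental or $f(1)$ is even.*

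Table 1 gives examples. Any scale that contains a non-congruent one also fails.

*Table 1: Similar scales can lie on opposite sides of the criterion. The last two rows are seeded.*

| scale | can a copy reverse two agents? | reason |
|---|---|---|
| wins minus losses, odd number of decisive games | no | odd integers |
| the same divided by the series length, with unequal odd lengths | no | ratios of odd integers |
| log-odds of fifteen games | yes | $\log\frac{12}{3}=2\log\frac{10}{5}$ |
| $\pm1,\pm\sqrt3$ | no | $f(1)=-2$ |
| $\pm1,\pm\sqrt2$ | yes | $f(1)=-1$ |
| $1,-2,4$ | no | all are 1 modulo 3 |
| $1,-(1+\sqrt5)/2$ | yes | $f(1)=1$ |

## 5 RELATED WORK

**Conditions for uniqueness.** Fisher & Ryan (1992) and Laffond et al. (1993) proved uniqueness for tournaments. Laffond et al. (1997) and Le Breton (2005) gave the extensions described in Section 1. All of these conditions are sufficient, and we know of no earlier converse. Geiger et al. (2018) study a complementary question, fixing who beats whom and letting the margins vary. Uniqueness holds almost surely for continuous random margins (Brandl, 2017). Zhou (2026) proves it with exponentially high probability for random matrix games with independent, symmetrically distributed entries, including discrete ones. Our results concern the worst case.

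**Copies.** Anonymous (2027) characterizes when a copy moves the maximum-entropy equilibrium of a given matrix. Theorem 1 decides which scales exclude this for all matrices. The guarantee covers exact copies only. Hirota (2026) shows that noisy copies can destabilize ratings even when the equilibrium is unique.

**Constructions.** For unrestricted real payoffs, Bohnenblust et al. (1950) and Gale & Sherman (1950) determined which polytopes are sets of optimal strategies. Theorem 2 confines the payoffs to a prescribed set, which may have two elements. Bordering a tournament matrix by two agents and applying Hadamard's bound to its Pfaffian both appear in Klanderman et al. (2024). Sign switching is standard and is used for equilibria by Brandl (2017). The proof of Theorem 3 borrows the idea of encoding a circuit in a determinant from Valiant (1979). It is close in spirit to the ill-conditioned sign matrices of Alon & Vũ (1997).

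## 6 CONCLUSION

Among draw-free scales with margins of both signs, only the congruent ones guarantee that Nash averaging ignores copies. Every other such scale permits reversals and equilibrium sets of every dimension. An organizer who wants the guarantee can play an odd number of decisive games per pair and record wins minus losses. Recording the log-odds of the same games can lose it.

## A PROOFS

**What is where.** Appendix A.1 treats congruent scales. Appendices A.2 and A.3 develop the construction, A.4 proves Theorem 2, and A.5 completes Theorem 1. Appendix A.6 proves Theorem 3 and A.7 proves Corollary 1.

We use two standard facts: an antisymmetric matrix has even rank, and in even order its determinant is the square of its Pfaffian.

### A.1 CONGRUENT SCALES HAVE UNIQUE EQUILIBRIA

**Lemma 1 (A singular submatrix).** *If $A$ has two distinct equilibria, some nonempty principal submatrix of even order is singular.*

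*Proof.* Let $p\ne q$ be equilibria and let $E$ be the support of $p+q$. By (1), the restrictions of $p$ and $q$ are independent vectors in the kernel of the principal submatrix $A_E$. If $|E|$ is even, we are done. Otherwise $|E|\ge3$. Some nonzero combination of $p$ and $q$ vanishes at a chosen $i\in E$, so $A_{E\setminus\{i\}}$ is singular. □

Now let $S$ be congruent. The homomorphism sends the Pfaffian of any even principal submatrix of an $S$-league to the Pfaffian of the matrix with all ones above the diagonal. That Pfaffian is 1: by induction, its expansion along the first row is an alternating sum of an odd number of ones. So no such submatrix is singular, and (a) implies (b) in Theorem 1. By (2), (b) implies (c). Clearly (c) implies (d).

### A.2 A BLOCK THAT LATER AGENTS CAN IGNORE

A *form* is a linear function on $\mathbb R^d$ with coefficients in $K$. A *frame* of dimension $d$ consists of an $S$-league $A$, a form $x_j$ for each agent, called its *weight*, and a point $y^*\in K^d$. We require that $y\mapsto(x_j(y))_j$ is an isomorphism from $\mathbb R^d$ onto $\ker A$, and that $x_j(y^*)>0$ for every $j$. The sign of a form means its sign at $y^*$.

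Given labels $a_j\in S$ on a set of agents, we say that this set *offers* the form $\sum_ja_jx_j$. A form offered by the whole league is a *total*.

**Lemma 2 (Adding a pair).** *Let $L$ be a total with $L(y^*)\neq0$, and let $c\in S$ have the opposite sign. The frame can be extended by two agents of weight $-L/c$, with all other weights unchanged.*

*Proof.* Write $L=\sum_ja_jx_j$. Seed a new agent $u$ first and a new agent $v$ last, with $A_{uj}=A_{jv}=a_j$ and $A_{uv}=c$. The result is an $S$-league. For a vector $z$, the kernel equations of rows $u$ and $v$ are

$$\sum_ja_jz_j+cz_v=0,\qquad-\sum_ja_jz_j-cz_u=0.$$

They say that $z_u=z_v=-\sum_ja_jz_j/c$. The equation of an old row $j$ gains the term $-a_jz_u+a_jz_v$, which then vanishes. So the new kernel consists exactly of the old kernel vectors, extended in this way. □

**Lemma 3 (The block).** *Let $L$ be a total with $L(y^*)\ne0$. Let $s\in S$ have the sign of $L$, and let $c\in S$ have the opposite sign. Put $\tau=-L/c$ and $\rho=-s/c>0$. The frame can be extended by four pairs, of weights $\tau,\rho\tau,\tau,\tau/\rho$. Together they offer each of $0$ and $\pm(1-s/c)L$.*

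*Proof.* Apply Lemma 2 four times, always labeling the old agents so that they offer $L=-c\tau$.

1. The total $L$, with head-to-head margin $c$, gives a pair of weight $\tau$.
2. Label that pair $(s,c)$. The total becomes $s\tau$, and margin $c$ gives a pair of weight $\rho\tau$.
3. Label the second pair $(c,c)$. The total becomes $s\tau+2c\rho\tau=-s\tau$, and margin $s$ gives a pair of weight $\tau$.
4. Label the third pair $(s,c)$. The total becomes $c\tau$, and margin $s$ gives a pair of weight $\tau/\rho$.

Now label the four pairs $(s,s),(c,c),(c,c),(s,s)$. They offer $2\tau(s+c\rho+c+s/\rho)=0$. Changing one label of the third pair to $s$ gives $(s-c)\tau=(1-s/c)L$. Changing instead one label of the first pair to $c$ gives the negative of this. □

### A.3 WITHOUT CONGRUENCE, A MULTIPLE OF EVERY FORM IS AVAILABLE

From here through Appendix A.5, $S$ is not congruent. Let $R$ be the ring generated by all ratios of elements of $S$. It contains $S$, its fraction field is $K$, and the numbers $s-1$ generate its unit ideal. It is already generated by the ratios of margins of opposite sign, since any other ratio is a product of two of those.

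Fix an initial frame. An *enlargement* is a frame obtained from it by adding agents that together offer $0$. Every initial total is a total of every enlargement.

Call a form $g$ *free* if there is a finite list of positive forms with the following property: every enlargement can be extended by agents with exactly those weights, and these agents offer both $0$ and $g$. The zero form is free. A sum of free forms is free, by concatenating their lists. Hence

$$\mathcal F=\{g:\ g\text{ and }-g\text{ are both free}\}$$

is an additive group.

**Lemma 4 (Free forms).** *$\mathcal F$ is an $R$-module that contains every initial total. For any finitely many forms $\varphi_i$, there is a positive $D\in R$ with $D\varphi_i\in\mathcal F$ for all $i$.*

*Proof.* Let $L=L_0+g$, where $L_0$ is an initial total, $g$ is free and $L(y^*)\ne0$. In any enlargement we can add the agents for $g$, which makes $L$ a total, and then add the block of Lemma 3. The added weights do not depend on the enlargement. Therefore

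$$(1-s/c)L\in\mathcal F\quad\text{whenever } s \text{ has the sign of } L \text{ and } c \text{ has the opposite sign.} \tag{3}$$

*$\mathcal F$ is a module.* Let $g\in\mathcal F$, and let $s,c\in S$ have opposite signs. Put $X=\sum_jx_j$, summed over the initial agents. Then $sX$ is an initial total with the sign of $s$. At least one of $sX+g$ and $sX-g$ has that sign too. Apply (3) to that form and to $sX$, and subtract. This gives $(1-s/c)g\in\mathcal F$, so $(s/c)g\in\mathcal F$. These ratios generate $R$.

*Every $L$ as above lies in $\mathcal F$.* Multiplying (3) by $c$ gives $(s-c)L\in\mathcal F$ for all $s,c$ of opposite signs. Every number $s-1$ is such a difference, or a difference of two of them. These numbers generate the unit ideal, so $L\in\mathcal F$.

In particular $X\in\mathcal F$. For any initial total $L_0$, the form $L_0+NX$ is positive for a large integer $N$. It therefore lies in $\mathcal F$, and so does $L_0$.

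Finally, $X+(s-1)x_k$ is an initial total. So $(s-1)x_k\in\mathcal F$ for all $s\in S$, and hence $x_k\in\mathcal F$. The initial weights span all forms over $K$, and clearing denominators gives $D$. □

**Lemma 5 (Any dimension).** *There are frames of every dimension $d\ge1$.*

*Proof.* A single agent is a frame of dimension 1. Take a frame of dimension $d$. The form $X$ is a total and $-X$ is free, so in some enlargement $A$ the zero form is a total, with labels $a_j$. Seed one new agent $u$ first, with $A_{uj}=a_j$.

The new kernel vectors with $z_u=0$ are exactly the vectors $(0,x)$ with $x\in\ker A$. So the new kernel has dimension $d$ or $d+1$. The order has grown by one and the rank is even, so the dimension is $d+1$. Hence some kernel vector $z$ has $z_u>0$, and $(0,x(y^*))$ plus a small positive multiple of $z$ is strictly positive.

The kernel has a basis over $K$, and its points over $K$ are dense in it. Choosing such a basis and a strictly positive such point gives a frame. □

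### A.4 PROOF OF THEOREM 2

Start with a frame of dimension $d=\dim W$. Choose a strictly positive $q^*\in Q$ with entries in $K$. Choose an isomorphism $\Psi:\mathbb R^d\to W$, defined over $K$, with $\Psi(y^*)=q^*$. Put $F=\sum_i\Psi_i$, and for an integer $N\ge1$ define

$$\Psi^N(y)=F(y)q^*+N\big(\Psi(y)-F(y)q^*\big).$$

This is again an isomorphism onto $W$. Its coordinates sum to $F$, and it sends $y^*$ to $q^*$. The set

$$Y_N=(\Psi^N)^{-1}(Q)=y^*+\tfrac1N\big(\Psi^{-1}(Q)-y^*\big)$$

shrinks to $y^*$ as $N$ grows.

**The base.** By Lemma 4, there is $D>0$ such that all the forms $Dq_i^*F$ and $D(\Psi_i-q_i^*F)$ are free. The form $-X$ is free as well. Add the agents for $-X$ once, for each $Dq_i^*F$ once, and for each $D(\Psi_i-q_i^*F)$ exactly $N$ times. Each of these additions can also offer $0$. Hence every form $P_i=D\Psi_i^N$ is now a total.

All weights so far belong to a finite set of forms that does not depend on $N$, and each is positive at $y^*$. Fix $N$ so large that they are all positive on $Y_N$. Call the present agents the *base*.

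**The groups.** Fix a negative $c\in S$ and put $\lambda=2-1/c>2$. For a positive total $L$, the block of Lemma 3 with $s=1$ makes $L+(1-1/c)L=\lambda L$ a total. Because the block also offers $0$, all earlier totals remain totals.

For each $i$, add the blocks for $P_i,\lambda P_i,\dots,\lambda^{\ell-1}P_i$, and let $G_i$ consist of these $8\ell$ agents. Their weights are positive constants times $P_i$, and the constants are the same for every $i$. Let $C_\ell$ be the sum of the constants and $\mu_\ell$ their normalization to a distribution. Then $C_\ell=\Omega(2^\ell)$.

**The equilibria.** The league is a frame, so its equilibria are the normalized nonnegative kernel vectors. If $x(y)\succeq0$ and $y\ne0$, then $\Psi^N(y)$ is nonnegative and nonzero. So a positive multiple of $y$ lies in $Y_N$. Conversely, all weights are nonnegative on $Y_N$.

The equilibria therefore correspond bijectively to the points $q=\Psi^N(y)$ of $Q$, and the correspondence is induced by a linear isomorphism. At $q$, group $G_i$ has weight $C_\ell Dq_i$, divided according to $\mu_\ell$. The weight of the base is bounded independently of $q$ and $\ell$, so its probability $\varepsilon_q$ is $O(2^{-\ell})$ uniformly in $q$. Taking $\ell$ large proves (a), (b) and (c). □

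### A.5 A COPY THAT REVERSES TWO AGENTS

We show that (d) of Theorem 1 fails. Use the construction above with $Q=\Delta_2$ and write $q=(\theta,1-\theta)$. Keep the base fixed and let $\ell\to\infty$.

The share under $\mu_\ell$ of an agent at a fixed position from the end of its group tends to a positive limit. These limits tend to zero as the position moves away from the end.

Let $H_2$ be the binary entropy. The equilibrium at $\theta$ has entropy

$$H_2(\varepsilon_q)+\varepsilon_qH(\text{base})+(1-\varepsilon_q)\big(H_2(\theta)+H(\mu_\ell)\big)=H_2(\theta)+H(\mu_\ell)+o(1),$$

where $H(\text{base})$ is the entropy conditional on the base. The error is uniform in $\theta$, because the base is fixed, $H(\mu_\ell)\le\log(8\ell)$ and $\varepsilon_q=O(2^{-\ell})$. So the maximum-entropy equilibrium has $\theta\to1/2$.

Let $k$ be an agent in the last block of $G_1$, with limiting share $\kappa>0$. By (2), a copy of $k$ adds $\kappa\theta\log2+o(1)$ to the objective. The limiting objective is strictly concave, so the new maximizer tends to

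$$\theta^*=\frac{2^\kappa}{1+2^\kappa}>\frac12.$$

Choose limiting shares $a$ and $a'$ of two different positions so that, with $b=a+a'$,

$$(1-c)b<1\qquad\text{and}\qquad\frac12<\frac b{a+b}<\theta^*.$$

This is possible by taking $a$ small and then $a'/a$ small.

Seed two new agents $u$ and $v$ last, with $A_{uv}=1$. Every old agent scores $1$ against both, with three exceptions. The agent of $G_1$ with share $a$ scores $c$ against $u$. The two agents of $G_2$ with shares $a$ and $a'$ score $c$ against $v$. Uniformly in $\theta$,

$$(Ap)_u\to-1+(1-c)\,a\theta,\qquad(Ap)_v\to-1+(1-c)\,b(1-\theta).$$

For large $\ell$ both are negative at every equilibrium, so the equilibrium set is unchanged. The two limits cross at $\theta=b/(a+b)$. For large $\ell$, agent $v$ is therefore strictly ahead of $u$ before the copy of $k$, and strictly behind after it. This completes the proof of Theorem 1. □

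### A.6 PROOF OF THEOREM 3

Here $S=\{\pm1,\pm t\}$, and implied constants depend only on $\delta$. Since $f(1)$ is odd, $t\neq1$.

**Lower bound.** Suppose a copy changes a rating in a league of $n$ agents. By (2) and Lemma 1, some even principal Pfaffian vanishes. Replace $t$ by $X$ in it to obtain $\Phi\in\mathbb Z[X]$ with $\Phi(t)=0$. The value $\Phi(1)$ is a sum of an odd number of terms $\pm1$, so $\Phi\ne0$. By Gauss's lemma, $f$ divides $\Phi$ in $\mathbb Z[X]$. By Hadamard's inequality, $|\Phi|\le n^{n/4}$ on the unit circle.

The Mahler measure $M$ of a polynomial is the geometric mean of its modulus on the unit circle. It is multiplicative, it is at least 1 on nonzero integer polynomials, and it satisfies $h\le2^{\deg f}M(f)$ (Bombieri & Gubler, 2006, Section 1.6). Hence

$$h\le2^\delta M(\Phi)\le2^\delta n^{n/4},$$

which gives $n\ge(4-o(1))\log h/\log\log h$.

**Step 1: a singular league of even order suffices.** The kernel of such a league has dimension at least 2. Choose a kernel vector of maximal support. Every kernel vector vanishes outside that support, so we may delete the other agents. Next, negate the row and column of each agent at which the chosen vector is negative. Since $S=-S$, the result is an $S$-league. Its kernel has dimension at least 2 and contains a strictly positive vector.

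Now $\mathcal P(A)=\ker A\cap\Delta_n$, and some coordinate $p_k$ varies on it. The maximizer $p^\star$ is strictly positive, because $-x\log x$ has infinite slope at zero. So $H$ has zero derivative at $p^\star$ in every direction within $\mathcal P(A)$, while $p_k$ does not. By (2), a copy of $k$ gives $p^\dagger\ne p^\star$. Since $H(p^\dagger)<H(p^\star)$, it follows that $p_k^\dagger>p_k^\star$.

Add one agent that loses by $t$ to $k$ and by $1$ to all others. The equilibrium set is unchanged, and the copy changes this agent's rating $-1-(t-1)p_k$.

**Step 2: circuits give singular leagues.** A *circuit* is a directed graph without loops, with at most one arc between any two nodes, and with weights $w_{ij}\in S+S$ on its arcs $j\to i$. A *solution* assigns values to the nodes so that $y_i=\sum_{j\to i}w_{ij}y_j$ at every node. We claim that a circuit with a nonzero solution gives a singular league with twice as many agents as it has nodes.

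Join each unjoined pair of nodes by an arc of weight $0=1+(-1)$. Replace node $i$ by agents $i$ and $i'$, with $A_{ii'}=-1$. For an arc $j\to i$ of weight $a+b$, where $a,b\in S$, put

$$A_{ij}=a,\quad A_{ij'}=b,\quad A_{i'j}=-a,\quad A_{i'j'}=-b.$$

Let $x_i=x_{i'}=y_i$. This arc contributes zero to rows $j$ and $j'$ of $Ax$. Hence $(Ax)_i=-(Ax)_{i'}=\sum_{j\to i}w_{ij}y_j-y_i=0$, which proves the claim.

**Step 3: an identity.** The weights $\pm2$ and $\gamma=t-1$ lie in $S+S$. Write

$$1-f(1+Y)=e(Y)+8e'(Y),$$

where $e,e'\in\mathbb Z[Y]$ and the coefficients of $e$ lie in $\{0,\dots,7\}$. Since $f(1)$ is odd, $e(0)$ is even. At $Y=\gamma$ the left side equals 1. Therefore

$$1=e(\gamma)^3+8g(\gamma),\qquad g=e'\,(1+e+e^2). \tag{4}$$

The polynomial $g$ has degree at most $3\delta$ and coefficients of size $O(h)$.

The number $e(\gamma)$ is a sum of $O(1)$ nonempty products of the weights $2$ and $\gamma$. So $e(\gamma)^3$ is a sum of $O(1)$ products, each with at least three factors. Create a root of value 1. For each product, attach a directed cycle through the root, on new nodes, with the factors as its weights. The cycles contribute $e(\gamma)^3$ to the equation of the root.

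It remains to build a node of value $4g(\gamma)$ that is not adjacent to the root. An arc of weight 2 from that node to the root then completes a solution, by (4).

**Step 4: large coefficients from few nodes.** Write an integer $m$ as a sum of distinct powers of two. Let $U$ be the block-diagonal matrix of Sylvester–Hadamard matrices of those orders, arranged in increasing order. Each block is a $\pm1$ matrix whose square is its order times the identity.

If index $j$ lies in a block of order $b_j$, then $j/2<b_j\le m$. Hence

$$(2U)^4=\operatorname{diag}(B_1,\dots,B_m),\qquad j^2\le B_j=16b_j^2\le16m^2.$$

Take the least $m$ for which $(m!)^2$ exceeds every coefficient of $g$ in absolute value. Then $m\le(\frac12+o(1))\log h/\log\log h$. Each coefficient has a mixed-radix expansion

$$g_k=\sum_{j=1}^md_{jk}\prod_{l>j}B_l,\qquad d_{jk}\in\mathbb Z,\quad|d_{jk}|<B_j.$$

Define $z_1=0$ and

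$$z_{j+1}=B_jz_j+4\sum_kd_{jk}\gamma^k\qquad(1\le j\le m). \tag{5}$$

Then $z_{m+1}=4g(\gamma)$. Create nodes with the values $z_1,\dots,z_{m+1}$. The first has no incoming arcs, and we supply the two terms of (5) to the others as follows.

For the first term, put $z=(z_1,\dots,z_m)$. Create three layers of $m$ nodes with values $2Uz$, $(2U)^2z$ and $(2U)^3z$. Each layer is fed from the previous one, starting from $z$, by arcs of weight $\pm2$. Feed the node $z_{j+1}$ from the third layer by row $j$ of $2U$. This supplies $((2U)^4z)_j=B_jz_j$.

For the second term, use paths from the root to create nodes of value $2^i\gamma^k$, for $0\le k\le3\delta$ and $1\le i\le\lceil\log_2(16m^2)\rceil$. Arcs of weight $\pm2$ from these nodes to $z_{j+1}$, chosen by the sign and binary digits of $d_{jk}$, supply $4d_{jk}\gamma^k$.

No two nodes are joined twice, so this is a circuit. It has $4m+O(\log m)$ nodes and a nonzero solution. By Steps 2 and 1, a copy changes a rating in some league with at most

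$$8m+O(\log m)\le(4+o(1))\log h/\log\log h$$

agents. □

### A.7 PROOF OF COROLLARY 1

(a) Divide the integers by a positive member $s_0$. Since their greatest common divisor is 1, the quotients generate the ring $\mathbb Z[1/s_0]$. Two distinct rationals can have the same image in a field only if its characteristic is a prime. So the required homomorphism exists exactly when some prime does not divide $s_0$ and divides every $s-s_0$. A prime that divides all the differences cannot divide $s_0$, because the greatest common divisor is 1. For a symmetric set the prime divides $2s_0$, so it is 2.

(b, c) If $t$ is transcendental, $\mathbb Z[t]$ is a polynomial ring, and we may send $t$ to 1 modulo 2. Otherwise $\mathbb Z[t]=\mathbb Z[X]/(f)$, and $t$ can be sent to 1 in a field exactly when $f(1)=0$ in that field. Such a field exists exactly when $f(1)\ne\pm1$, which proves (b). In (c), $-1$ must also be sent to 1. This forces characteristic 2, so the condition is that $f(1)$ is even. □
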